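# When Is the Empirical Polyak-Łojasiewicz Condition Needed for Differentially Private Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which curvature assumptions are needed for the high probability excess population risk bound $\tilde{\mathcal O}\big(\frac1n+\frac{\sqrt p}{n\epsilon}\big)$ that Kang, Liu, Li and Wang state for $\alpha$-Hölder smooth losses. They impose the Polyak-Łojasiewicz (PL) condition on both the empirical and the population risk. We prove that, for bounds valid in every dimension and for every privacy budget, the empirical condition can be removed **if and only if $\alpha\ge1/3$**.

The main result is a lower bound for all learners, including non-private ones that see the entire sample losses and have unlimited computation. Together with a one-pass private algorithm, it shows that the dimension-free minimax rate under the population PL condition is $\tilde\Theta\big(n^{-\min\{1,\,2\alpha/(1-\alpha)\}}\big)$. We also weaken the population condition to quadratic growth. For a fixed privacy budget and $p\le n$, the minimax rate then becomes $\tilde\Theta\big(1/n+(p/n)^{1/(1-\alpha)}\big)$.

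## 1. Introduction

Models trained on personal data can reveal the records they were trained on. Differential privacy (DP) (Dwork et al. 2006) limits this leakage by randomizing the training procedure. The utility of the resulting model is measured by its excess population risk.

For general convex losses, this risk contains a term of order $1/\sqrt n$. Kang et al. (2022) remove that term through algorithmic stability. Their bounds have a privacy term of order $\sqrt p/(n\epsilon)$ and a statistical term of order $\log(n)/n$, which does not depend on the dimension $p$. They state such a bound for every Hölder exponent $\alpha\in(0,1]$.

Their argument uses the PL condition twice. On the empirical risk, it gives convergence and stability. On the population risk, it gives quadratic growth and hence a Bernstein condition. The empirical condition is the demanding one, because uniform stability needs it for every dataset. This leads to the following question:

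*How smooth must the loss be for the fast rate to survive when only the population risk satisfies the PL condition?*

We answer it up to logarithmic factors. Our contributions are as follows.

(1) For $\alpha\le1/2$, every learner has excess risk $\tilde\Omega(n^{-2\alpha/(1-\alpha)})$ on some Lipschitz, $\alpha$-Hölder smooth problem whose population risk is PL and has a unique minimizer. This is polynomially slower than $1/n$ when $\alpha<1/3$.

(2) A one-pass private algorithm matches this bound in its statistical term, with no assumption on the empirical risk. It attains the rate of Kang et al. for $\alpha\ge1/3$, and the strongly convex rate $\tilde{\mathcal O}\big(\frac1n+\frac p{n^2\epsilon^2}\big)$ for $\alpha\ge1/2$.

(3) Suppose the population risk only has quadratic growth, $\alpha<1$, $p\le n$, and the privacy budget is fixed. Then the rate of Kang et al. is attainable exactly when $p\lesssim n^{2\alpha/(1+\alpha)}$.

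Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Work

Bassily, Smith, and Thakurta (2014) identified $p/(n\epsilon)^2$ as the price of privacy for strongly convex losses. Wang, Ye, and Xu (2017) obtained this rate for a smooth PL empirical risk. Menart et al. (2024) treated the Kurdyka-Łojasiewicz condition for smooth or weakly convex empirical risks. Lowy, Ghafelebashi, and Razaviyayn (2023) need the PL condition only for the population risk, but assume smoothness. Without privacy, one-pass stochastic gradient descent attains $\mathcal O(n^{-\alpha})$ under Hölder smoothness and population PL (Lei et al. 2020).

The stability route combines the stability of minimizers under empirical PL (Charles and Papailiopoulos 2018) with the fast-rate theorem of Klochkov and Zhivotovskiy (2021). Nguyen-Cung and Nguyen (2026) removed a logarithm from the underlying moment inequality. These results do not say whether the empirical condition is necessary.

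Lower bounds for non-convex optimization are usually proved with zero-chains, which reveal one coordinate per gradient query (Carmon et al. 2020; Arjevani et al. 2023). There are versions for PL functions (Yue, Fang, and Lin 2023; Masiha, Kiyavash, and Thiran 2026) and for Lipschitz functions (Kornowski 2026). They count local queries, so they do not constrain a learner that can inspect its sample losses everywhere. The distinction matters: for convex stationarity, such a learner pays only logarithmically for the smoothness constant (Foster et al. 2019).

Our lower bound borrows the idea of a chain from this literature. From Shalev-Shwartz et al. (2009) it borrows the observation that, among exponentially many coordinates, some are missed by every example. Table 1 compares the rates.

**Table 1.** Excess population risk for Lipschitz losses, omitting logarithms and constants. Upper bounds are shown for $\epsilon\le1$.

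| | Smoothness | Curvature | Bound |
|---|---|---|---|
| Kang et al., as stated | $\alpha>0$ | empirical and population PL | $\frac1n+\frac{\sqrt p}{n\epsilon}$ |
| Lowy et al. | $\alpha=1$ | population PL | $\frac1n+\frac p{n^2\epsilon^2}$ |
| Lei et al., non-private | $\alpha>0$ | population PL | $n^{-\alpha}$ |
| Theorem 1, all learners | $\alpha\le1/2$ | population PL | at least $n^{-2\alpha/(1-\alpha)}$ |
| Theorem 2 | $\alpha\le1/2$ | population PL | $\frac1n+\big(\frac{\sqrt p}{n\epsilon}\big)^{2\alpha/(1-\alpha)}$ |
| Theorem 3, tight for fixed $\epsilon$ | $\alpha<1$ | population quadratic growth | $\frac1n+(p/n)^{1/(1-\alpha)}$ |

## 3. Preliminaries

A dataset $D=(z_1,\dots,z_n)$ consists of independent draws from an unknown distribution. The loss $\ell(z,\cdot):\mathbb R^p\to\mathbb R$ is known and continuously differentiable. The population risk is $R(\theta)=\mathbb E\,\ell(z,\theta)$, and $R^*$ is its infimum. A *learner* is any randomized map from datasets to parameters $\hat\theta_n$.

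Norms are Euclidean, and $x^+,x^-\ge0$ are the coordinatewise positive and negative parts of $x$. The symbol $\lesssim$ hides absolute constants. The notations $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ also hide the fixed problem parameters and logarithms of $n$ and of the failure probability $\zeta$. They hide no dependence on $p$.

**Definition 1 (Differential privacy).** A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one example.

**Assumption 1 ($G$-Lipschitz).** $\|\nabla\ell(z,\theta)\|\le G$ for all $z,\theta$.

**Assumption 2 ($\alpha$-Hölder smooth).** $\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le H\|\theta-\theta'\|^\alpha$ for all $z$ and $\theta\ne\theta'$.

We allow $\alpha=0$, in which case Assumption 1 implies Assumption 2 with $H=2G$. Integrating along a segment gives
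$$|\ell(z,\theta')-\ell(z,\theta)-\langle\nabla\ell(z,\theta),\theta'-\theta\rangle|\le H\|\theta'-\theta\|^{1+\alpha}.\tag{1}$$

**Assumption 3 (Population PL).** $\|\nabla R(\theta)\|^2\ge2\mu(R(\theta)-R^*)$ whenever $R(\theta)\le R(0)$.

We localize the condition because a Lipschitz function cannot grow quadratically on all of $\mathbb R^p$. Our hard instances satisfy it on a whole ball containing the sublevel set.

## 4. Utility Bounds without the Empirical PL Condition

### 4.1. Privacy Guarantees

For $\epsilon>0$ and $\delta,\zeta\in(0,1)$, set
$$\sigma=\frac{\sqrt{8\log(1/\delta)}}{\epsilon}+\frac1{\sqrt\epsilon},\qquad\lambda=\log\frac{3n}\zeta,\qquad\xi=\sigma\sqrt{p+\lambda}.$$
In this notation, the rate of Kang et al. is
$$R(\hat\theta_n)-R^*=\tilde{\mathcal O}\Big(\frac1n+\frac{\sigma\sqrt p}n\Big).\tag{2}$$

The *noisy mean with bound $a$* of $b$ vectors of norm at most $a$ is their average plus $\mathcal N(0,(2a\sigma/b)^2I_p)$.

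**Lemma 1.** The noisy mean is $(\epsilon,\delta)$-DP. If the vectors are i.i.d., then with probability at least $1-3e^{-\lambda}$ it is within $a(\sqrt{8\lambda/b}+4\xi/b)$ of their expectation.

Our algorithms use disjoint batches, reserved in advance. Changing one example affects a single release, and everything after that release is post-processing. So no composition cost arises.

### 4.2. Analysis of the excess population risk

We begin with the lower bound.

**Theorem 1.** There are absolute constants $c,n_0>0$ with the following property. Let $\alpha\in[0,1/2]$, $G,H,\mu>0$ and $n\ge n_0$. There exist a dimension $p$, a loss satisfying Assumptions 1 and 2, a ball $\mathcal C$, and a finite family of distributions such that:

(a) Under each distribution, $R$ has a unique minimizer, $\{R\le R(0)\}\subset\mathcal C$, and the PL inequality with constant $\mu$ holds throughout $\mathcal C$.

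(b) For every learner there is a distribution in the family under which, with probability at least $4/5$,
$$R(\hat\theta_n)-R^*\ \ge\ \frac c{\mu\log^3n}\min\Big\{G^2,\ H^2\Big(\frac H{\mu n\log^4n}\Big)^{\frac{2\alpha}{1-\alpha}}\Big\}.$$

The proof is in Appendices A.2 and A.3. It hides a long binary string in a unit vector $u_1$ that is close to a known vector, and sets $u_{k+1}=u_k\otimes u_k$. Each vector is a Lipschitz function of the previous one. Yet after $N\asymp n\log n$ steps, every bit of the string has a constant effect on $u_N$.

An example reveals the string with a small fraction of its bits erased. This suffices to approximate the projection of any *fixed* vector onto $u_k$. However, some bits are erased in all $n$ examples, so no learner can find $u_N$.

It remains to build a PL function whose descent passes through $u_1,\dots,u_N$. The usual chains have gradients of norm $\sqrt N$, and after rescaling they give nothing beyond $1/n$. We use a chain based on binary search, whose gradient is bounded by an absolute constant.

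**Remark 1.** The obstruction comes from dropping the empirical condition. Suppose that $R$ and every empirical risk have quadratic growth about a unique minimizer on a bounded convex domain. Then the empirical minimizer has sensitivity at most $4G/(\mu n)$, as computed in Lemma 3 of Kang et al. Its excess risk is $\tilde{\mathcal O}(1/n)$ by Theorem 1.1 of Klochkov and Zhivotovskiy (2021). Adding Gaussian noise and projecting onto the domain gives (2), with no smoothness at all.

**Remark 2.** We use output perturbation in Remark 1 because Theorem 3 of Kang et al., on their algorithm m-NGP, does not hold as stated. Every m-NGP step has length at least $H^{-1/\alpha}$. For $\ell(z,\theta)=\theta^2/2$ on $[-1,1]$, $\alpha=H=1$ and $\theta_0=1/2$, the iterates alternate between $\pm1/2$ with probability tending to one.

To match Theorem 1, we estimate gradient differences on all dyadic time scales. This estimator comes from nested variance reduction (Zhou, Xu, and Gu 2018) and its private tree versions (Asi et al. 2021; Arora et al. 2023). Stages with normalized steps and a stopping rule also appear in Menart et al. (2024). Put
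$$L=\lceil\log_2n\rceil+1,\quad s_1=\frac{L^4\lambda}n,\quad s_2=\frac{L^2\xi}n,\quad b(A)=\lceil32A^2L^2\lambda+8AL\xi\rceil .$$

**Algorithm 1 (Dyadic Gradient Perturbation).**

1. If $34(s_1+s_2)>1$, return $0$. Otherwise let $T$ be the largest power of two with $34(s_1+s_2)T\le1$, and set
$$g_*=32G(\sqrt{s_1}+s_2)+H\Big(\frac{25H}{\mu T}\Big)^{\frac\alpha{1-\alpha}}.$$
2. Start at $0$. Run one stage for each $g=G,G/2,G/4,\dots$ with $g\ge g_*$. In a stage, let $\theta_0$ be the current point and $r=25g/(\mu T)$. For $t=0,\dots,T-1$:
   - If $t=0$, let $v_0$ be the noisy mean, with bound $G$, of $\nabla\ell(z,\theta_0)$ over $b(G/g)$ fresh examples.
   - If $t>0$, let $2^j$ be the largest power of two dividing $t$. Let $v_t$ be $v_{t-2^j}$ plus the noisy mean, with bound $2^{j/2}g$, of $\nabla\ell(z,\theta_t)-\nabla\ell(z,\theta_{t-2^j})$ over $b(2^{j/2})$ fresh examples.
   - If $\|v_t\|\le4g$, end the stage at $\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-rv_t/\|v_t\|$.
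3. Return the last point.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\alpha\in[0,1/2]$. Then Algorithm 1 uses at most $n$ examples and is $(\epsilon,\delta)$-DP. If Assumption 3 also holds, then with probability at least $1-\zeta$,
$$R(\hat\theta_n)-R^*\lesssim\frac{G^2}\mu(s_1+s_2^2)+\frac{H^2}\mu\Big(\frac{H(s_1+s_2)}\mu\Big)^{\frac{2\alpha}{1-\alpha}}.$$

The proof is in Appendix A.4. For $\alpha>1/2$, the gradient is also $1/2$-Hölder with constant $H^{1/(2\alpha)}(2G)^{1-1/(2\alpha)}$, so the theorem still applies. Hence every $\alpha\ge1/2$ gives the rate $\tilde{\mathcal O}(1/n+\sigma^2p/n^2)$.

Define the *dimension-free minimax risk* $\mathcal E_n$ as the infimum of the excess risks that can be guaranteed with probability $2/3$, over all dimensions, losses and distributions satisfying Assumptions 1–3. No privacy is required in this definition.

**Corollary 1.** Fix $G,H,\mu>0$ and $\alpha\in[0,1)$. Then
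$$\mathcal E_n=\tilde\Theta\big(n^{-\min\{1,\ 2\alpha/(1-\alpha)\}}\big).$$
Under Assumptions 1–3, private learners attain (2) for all $p$ and all $\epsilon>0$ if and only if $\alpha\ge1/3$.

**Remark 3.** The dimension in Theorem 1 is doubly exponential in $n\log n$. The theorem therefore constrains the part of a utility bound that does not depend on $p$, such as the term $c_3\log(n)/n$ of Kang et al. It does not exclude a bound claimed only for $\epsilon\le1$, whose privacy term is vacuous in such dimensions. We also do not claim that the dependence on $\epsilon$ in Theorem 2 is optimal for $\alpha<1/2$.

Finally, Kang et al. use population PL only through quadratic growth, so we consider that condition alone.

**Assumption 4 (Population quadratic growth).** Parameters are restricted to a known compact set $\mathcal C$. There is $\theta^*\in\mathcal C$ with $R(\theta)-R(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$ for all $\theta\in\mathcal C$.

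**Theorem 3.** Fix $G,H,\mu>0$ and $\alpha\in[0,1)$, and let $n\ge10$.

(a) Under Assumptions 1, 2 and 4, an $(\epsilon,\delta)$-DP learner satisfies, with probability at least $1-\zeta$,
$$R(\hat\theta_n)-R(\theta^*)=\tilde{\mathcal O}\Big(\frac1n+\frac{\sigma^2p}{n^2}+\Big(\frac pn+\frac{p^2}{n^2\epsilon^2}\Big)^{\frac1{1-\alpha}}\Big).$$

(b) For $8\le p\le n$, there are a loss and a family of distributions satisfying these assumptions such that every learner has, under one of them, excess risk $\Omega((p/n)^{1/(1-\alpha)})$ with probability at least $1/2$.

The proof is in Appendix A.6. Part (a) uses iterative localization, as in Asi, Levy, and Duchi (2021), and is not computationally efficient. Part (b) is a packing argument.

**Remark 4.** The $\Omega(1/n)$ example in Appendix A.5 also satisfies Assumption 4. So for fixed $\epsilon,\delta$ and $p\le n$, the minimax rate is $\tilde\Theta(1/n+(p/n)^{1/(1-\alpha)})$. Up to logarithms, it meets (2) exactly when $p\lesssim n^{2\alpha/(1+\alpha)}$. Thus, once the empirical condition is gone, quadratic growth cannot replace population PL.

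## 5. Conclusions

In this paper, we showed that the empirical PL condition can be dropped from dimension-free fast rates exactly when $\alpha\ge1/3$. Below this threshold, the best rate of any learner is $n^{-2\alpha/(1-\alpha)}$ up to logarithms. At and above it, a one-pass private algorithm attains the rate of Kang et al. from population PL alone. Weakening population PL to quadratic growth makes the statistical term depend on the dimension.

It remains open whether Theorem 1 holds in polynomial dimension, and we do not determine the optimal dependence on $\epsilon$ for $\alpha<1/2$.

## References

- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, R.; Bassily, R.; González, T.; Guzmán, C.; Menart, M.; and Ullah, E. 2023. Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
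- Asi, H.; Feldman, V.; Koren, T.; and Talwar, K. 2021. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Asi, H.; Levy, D.; and Duchi, J. 2021. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*.
- Bassily, R.; Smith, A.; and Thakurta, A. 2014. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*
- Charles, Z., and Papailiopoulos, D. 2018. Stability and generalization of learning algorithms that converge to global optima. *ICML*.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Foster, D.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; and Woodworth, B. 2019. The complexity of making the gradient small in stochastic convex optimization. *COLT*.
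- Kang, Y.; Liu, Y.; Li, J.; and Wang, W. 2022. Sharper utility bounds for differentially private models. arXiv:2204.10536.
- Klochkov, Y., and Zhivotovskiy, N. 2021. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*.
- Kornowski, G. 2026. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Lei, Y.; Hu, T.; Li, G.; and Tang, K. 2020. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE TNNLS*.
- Lowy, A.; Ghafelebashi, A.; and Razaviyayn, M. 2023. Private non-convex federated learning without a trusted server. *AISTATS*.
- Masiha, S.; Kiyavash, N.; and Thiran, P. 2026. Sharp first-order lower bounds under $\alpha$-Polyak-Łojasiewicz conditions. arXiv:2606.28278.
- McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Menart, M.; Ullah, E.; Arora, R.; Bassily, R.; and Guzmán, C. 2024. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*.
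- Nguyen-Cung, T., and Nguyen, B. T. 2026. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2009. Stochastic convex optimization. *COLT*.
- Wang, D.; Ye, M.; and Xu, J. 2017. Differentially private empirical risk minimization revisited: faster and more general. *NeurIPS*.
- Yue, P.; Fang, C.; and Lin, Z. 2023. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*.
- Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A. Details of Proofs

### A.1. Proof of Lemma 1

The average has sensitivity $2a/b$. So the privacy loss has law $\mathcal N(t^2/2,t^2)$ for some $t\le1/\sigma$. With probability at least $1-\delta$, it is at most $\frac1{2\sigma^2}+\frac{\sqrt{2\log(1/\delta)}}\sigma\le\epsilon$. This proves privacy.

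Independent centered vectors $Y_1,\dots,Y_b$ of norm at most $2a$ satisfy $\mathbb P(\|\sum_iY_i\|\ge t)\le2e^{-t^2/(8a^2b)}$ (Pinelis 1994). A standard Gaussian vector has norm at most $\sqrt p+\sqrt{2\lambda}\le2\sqrt{p+\lambda}$ with probability at least $1-e^{-\lambda}$. Together these give the error bound. ∎

### A.2. A Chain with Bounded Gradient

Call a map *regular* if its derivative is bounded and Lipschitz in operator norm, with absolute constants. Sums and compositions of a bounded number of regular maps are regular. So are products of regular maps whose values are bounded by absolute constants.

**Lemma 2.** Let $N=2^J\ge2$ and $\eta=1/(J+1)$. There is a regular function $h:\mathbb R^N\to\mathbb R$, nondecreasing in every coordinate, such that:

(i) If $\min_kc_k\ge-4$, there is an index $k$ with $\partial_kh(c)\ge\eta$ for which $k=1$, or $c_{k-1}>1$, or $c_k>1$.

(ii) For all $c$, $\ \eta c_N\le h(c)\le\max\{14N,c_N\}+\eta c_N$. If $c_N\ge17N$, then $h(c)=(1+\eta)c_N-2$.

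*Proof.* We define functions $h_j$ of $2^j-1$ variables with values in $[0,M_j]$, starting from $h_0=M_0=0$. Split the variables of $h_{j+1}$ into a left half $x$, a middle variable $s$ and a right half $y$. Set
$$h_{j+1}(x,s,y)=\operatorname{median}\{h_j(x),\ s-2,\ M_j+h_j(y)\}+\eta\min\{(s+5)^+,\,2M_j+10\},$$
and $M_{j+1}=(2+2\eta)M_j+10\eta$. Since $0\le h_j(x)\le M_j+h_j(y)\le2M_j$, the median equals $h_j(x)$ when $s\le2$, and it equals $M_j+h_j(y)$ when $s\ge2M_j+2$. Also,
$$M_J\le10\eta(2+2\eta)^J\le10e\eta N\le14N.$$

Define
$$h^\circ(x)=\max\{h_J(x_1,\dots,x_{N-1}),\ x_N-2\}+\eta x_N .$$
The median and the maximum are monotone and $1$-Lipschitz in $\ell_\infty$. By induction, $h^\circ$ is monotone and Lipschitz in $\ell_\infty$, hence in $\ell_2$, with constant $1+(J+1)\eta=2$.

Let $h(c)=\mathbb E\,h^\circ(c+U)$, where the $U_k$ are independent with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The scores $\varphi'(U_k)/\varphi(U_k)$ are independent and centered, with variance $\pi^2$. So for unit vectors $v,w$,
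$$|\partial_v\partial_wh(c)|=\Big|\mathbb E\Big[\partial_wh^\circ(c+U)\sum_kv_k\frac{\varphi'(U_k)}{\varphi(U_k)}\Big]\Big|\le2\pi .$$
Thus $h$ is regular and monotone. Property (ii) follows from $0\le h_J\le14N$ and $\mathbb EU_N=0$.

For (i), it suffices to find an admissible $k$ with $\partial_kh^\circ\ge\eta$ almost everywhere on the cube $Q=c+[-1,1]^N$. If $c_N>1$, take $k=N$. Otherwise we run a binary search. It maintains indices $l<k$ with $k-l=2^j$ such that:

- $l=0$ or $c_l>1$;
- on $Q$, the function $h^\circ(x)$ equals $h_j(x_{l+1},\dots,x_{k-1})+\eta x_k$ plus a function of the coordinates outside $\{l+1,\dots,k\}$.

Both properties hold for $(l,k)=(0,N)$, because $x_N\le2$ on $Q$. If $j=0$, the index $k$ is as required. If $j>0$, let $i=(l+k)/2$ and distinguish three cases.

- If $c_i\le1$, then $x_i\in[-5,2]$ on $Q$. The median selects the left half, and the last term is $\eta(x_i+5)$. Replace $k$ by $i$.
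- If $c_i\ge2M_{j-1}+3$, the median selects the right half throughout $Q$. Replace $l$ by $i$.
- Otherwise $c_i>1$, and the last term is $\eta(x_i+5)$ on $Q$. The median is nondecreasing in $x_i$, so the index $i$ is as required. ∎

### A.3. Proof of Theorem 1

Let $N$ be the least power of two with $N\ge14n\log_2n$, and take $\eta$ and $h$ from Lemma 2. Put
$$m=2^{N-2},\qquad\varrho=n^{-12},\qquad\Lambda=600N/\eta .$$
Then $\eta\asymp1/\log n$ and $\Lambda\lesssim n^2$. We first build an instance with absolute Lipschitz and Hölder constants, and rescale it at the end.

**Step 1: hidden vectors.** Let $\vartheta=1/(2\sqrt m)$. For $s\in\{-1,0,1\}$, let $e_s=(\cos(\frac\pi4+s\vartheta),\sin(\frac\pi4+s\vartheta))$. For a string $\omega\in\{\pm1\}^m$, define
$$u_1=e_{\omega_1}\otimes\dots\otimes e_{\omega_m},\qquad u_{k+1}=u_k\otimes u_k\quad(k<N).$$
These are unit vectors with positive entries, in spaces $E_1=(\mathbb R^2)^{\otimes m}$ and $E_{k+1}=E_k\otimes E_k$.

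The parameter space is $\mathbb R^p=E_1\oplus\dots\oplus E_N$. For $\theta=(\theta_1,\dots,\theta_N)$, write $a_k=\langle\theta_k,u_k\rangle$ and $\Pi\theta=(a_ku_k)_{k\le N}$.

An *ordinary example* $z\in\{-1,1,*\}^m$ is obtained from $\omega$ by erasing each bit independently with probability $\varrho$. Let $\pi_i=e_{z_i}e_{z_i}^\top$ if $z_i\neq*$, and $\pi_i=I_2$ otherwise. Let $\Pi_z$ be the orthogonal projection that acts on $E_k$ as $(\pi_1\otimes\dots\otimes\pi_m)^{\otimes2^{k-1}}$. It depends only on $z$.

Group the tensor factors of $E_k$ by the index $i$, and let $P_{ik}$ be the projection onto $e_{\omega_i}^{\otimes2^{k-1}}$. By independence, on $E_k$,
$$\mathbb E\,\Pi_z=\bigotimes_{i=1}^m\big(P_{ik}+\varrho(I-P_{ik})\big).$$
This operator fixes $u_k$ and has norm at most $\varrho$ on the orthogonal complement of $u_k$. Every $\Pi_z$ fixes the $u_k$, so $\Pi_z-\Pi$ is an orthogonal projection. Therefore
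$$\mathbb E\|\Pi_z\theta-\Pi\theta\|^2\le\varrho\|\theta\|^2\qquad\text{for every fixed }\theta.\tag{3}$$

**Step 2: reading the coordinates without knowing $\omega$.** Fix a smooth nondecreasing $\phi$ with $\phi(t)\le t$ everywhere, $\phi(t)=t$ for $|t|\ge1$, and $\phi(t)=-1/2$ for $|t|\le1/4$. To obtain one, take the function equal to $-1/2$ on $[-1/2,1/2]$ and to $t$ elsewhere, and convolve it with a symmetric mollifier of radius $1/4$.

Let $\psi(t)=t-\phi(t)\ge0$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define
$$c_1(a)=a_1,\qquad c_k(a)=\phi(a_k)+\chi(a_{k-1})\psi(a_k)\quad(k\ge2).$$
For $k\geq 2$, $c_k$ is a convex combination of $\phi(a_k)$ and $a_k$. We will use the following properties.

- **(C1)** Every $c_k$ is nondecreasing in every coordinate of $a$.
- **(C2)** If $|a_k|\ge1$, then $c_k=a_k$. Otherwise $|c_k|\le1$.
- **(C3)** If $k=1$, or $a_{k-1}>1$, or $a_k>1$, then $\partial c_k/\partial a_k=1$.

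We claim that there is a regular map $C:\mathbb R^p\to\mathbb R^N$, independent of $\omega$, with
$$C(\Pi\theta)=c(a).\tag{4}$$
Define the radial maps
$$\nu(x)=\chi(2\|x\|)\frac x{\|x\|},\qquad\beta(x)=\big(1-\chi(\|x\|/2)\big)x+\chi(\|x\|/2)\frac x{\|x\|},$$
both equal to $0$ at the origin. They are bounded and regular in every dimension. Set $C_1(w)=\langle w_1,e_0^{\otimes m}\rangle/\cos^m\vartheta$, and for $k\ge2$ set
$$C_k(w)=\phi(\|w_k^+\|)+\phi(-\|w_k^-\|)+\tfrac12+\chi(\|w_{k-1}^+\|)\,\psi\big(\langle\beta(w_k),\nu(w_{k-1})\otimes\nu(w_{k-1})\rangle\big).$$

To check (4), let $w_k=a_ku_k$. Since $\langle u_1,e_0^{\otimes m}\rangle=\cos^m\vartheta$, we have $C_1=a_1$. The entries of $u_k$ are positive, so the first three terms of $C_k$ sum to $\phi(a_k)$, and the next factor is $\chi(a_{k-1})$. When that factor is nonzero, $\nu(w_{k-1})=u_{k-1}$, and the inner product is $\langle\beta(a_ku_k),u_k\rangle$. This equals $a_k$ if $|a_k|\le1$, and has absolute value at least $1$ otherwise. In both cases $\psi$ returns $\psi(a_k)$.

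To check regularity, note that $\cos^m\vartheta\ge1-m\vartheta^2/2=7/8$. The gradient of $x\mapsto\phi(\|x^+\|)$ is the composition of $x\mapsto x^+$ with $y\mapsto\phi'(\|y\|)y/\|y\|$. The latter map is bounded and Lipschitz because $\phi'$ vanishes near $0$. The same argument applies to the other two terms involving positive or negative parts. So each $C_k$ is regular.

Each block $w_k$ enters only $C_k$ and $C_{k+1}$. Hence the operator norm of the Jacobian of $C$, or of a difference of two such Jacobians, is at most $\sqrt2$ times its largest row norm. So $C$ is regular.

**Step 3: the target risk.** With $q(t)=\sqrt{1+t^2}-1$, define the regular function
$$f(c)=q\big(\|(c+3\cdot\mathbf 1)^-\|\big)+2q\big((c_N-60N)^+\big)-h(c).$$
Lemma 2(ii) gives $h(c)\le104N+\frac32(c_N-60N)^+$. Since $q(t)\ge t-1$, it follows that
$$f\ge-105N.\tag{5}$$

Let $\mathcal C$ be the closed ball of radius $\Lambda$ about $0$. Let $V(\theta)=\frac\eta{4\Lambda}\|\theta\|^2$ on $\mathcal C$, and $V(\theta)=\frac\eta2(\|\theta\|-\Lambda/2)$ outside it. Then $V$ is regular, $\|\nabla V\|\le\eta/2$, and $V\ge150N$ when $\|\theta\|\ge\Lambda$. The target risk is
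$$F(\theta)=f(C(\Pi\theta))+V(\theta)=f(c(a))+V(\theta).$$
By (C2), the first two terms of $f(c(a))$ do not change if $c(a)$ is replaced by $a$. We record three facts.

*(F1) If $a_N\le60N$, then $\|\nabla F(\theta)\|\ge\eta/2$.*

Here the second term of $f$ has zero gradient. The other two terms are nonincreasing in every $a_k$, by (C1), so their gradients cannot cancel. If some $a_k<-4$, the first term has gradient norm at least $1/\sqrt2\ge\eta$. Otherwise Lemma 2(i) and (C1)–(C3) give an index $k$ with $\partial_{a_k}h(c(a))\ge\eta$. The $a_k$ are orthonormal coordinates of $\theta$, and $\|\nabla V\|\le\eta/2$, so (F1) follows.

*(F2) On the convex set $\mathcal C\cap\{a_N\ge60N\}$, the function $F$ is $\frac\eta{2\Lambda}$-strongly convex.*

On this set $h(c(a))$ is affine by Lemma 2(ii), and the first two terms of $f$ are convex in $a$.

*(F3) $F(0)\le1$ and $\min_{\mathcal C}F\le2-60N$. If $a_N\le15N$, then $F(\theta)\ge-23N$.*

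All three bounds follow from Lemma 2(ii). For the second, evaluate $F$ at $(0,\dots,0,60Nu_N)$, where $f=2-60(1+\eta)N$ and $V\le30\eta N$.

**Step 4: the losses.** An ordinary example has the regular loss
$$\ell(z,\theta)=f(C(\Pi_z\theta))+V(\theta).$$
Let $\bar F$ be its expectation under $\omega$. By (3), $|F(\theta)-\bar F(\theta)|\lesssim n^{-6}\|\theta\|$. We remove this discrepancy with a rare example.

Let $\kappa(\theta)=1-\chi(\|\theta\|/(2\Lambda))$, which equals $1$ on $\mathcal C$ and $0$ outside $2\mathcal C$. The function $\Delta=\kappa\cdot(F-\bar F)$ is regular, and $\sup|\Delta|\lesssim\Lambda n^{-6}\lesssim n^{-4}$. A function bounded in absolute value by $s$, with $K$-Lipschitz gradient, has gradient norm at most $2\sqrt{Ks}$. Hence $\|\nabla\Delta\|\lesssim n^{-2}$, and
$$\|\nabla\Delta(\theta)-\nabla\Delta(\theta')\|\lesssim\min\{n^{-2},\|\theta-\theta'\|\}\le n^{-1}\|\theta-\theta'\|^{1/2}.$$

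For each $\omega$, add to the data space one *exceptional example*, labelled by $\omega$, with loss $\bar F+10n\Delta$. By the last two bounds, there is an absolute $K\ge1$ such that every loss satisfies
$$\|\nabla\ell\|\le K,\qquad\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le K\min\{1,\|\theta-\theta'\|^{1/2}\}\le K\|\theta-\theta'\|^\alpha .$$

The distribution indexed by $\omega$ returns its exceptional example with probability $1/(10n)$, and an ordinary example otherwise. Its population risk is
$$R=\bar F+\Delta=\kappa F+(1-\kappa)\bar F .$$
So $R=F$ on $\mathcal C$. For $\|\theta\|\ge\Lambda$, inequality (5) gives $R(\theta)\ge45N>R(0)$. Thus $\{R\le R(0)\}$ lies in the interior of $\mathcal C$, and the minimum is attained there. By (F1), every minimizer has $a_N>60N$. By (F2), it is unique.

Strong convexity gives the PL inequality with constant $\eta/(2\Lambda)$ on $\mathcal C\cap\{a_N\ge60N\}$. On the rest of $\mathcal C$, use (F1) and $R-R^*\le2K\Lambda$. So the PL inequality holds throughout $\mathcal C$ with constant
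$$\mu_0=\frac{\eta^2}{16K\Lambda}.$$
Moreover, by (F3),
$$R(\theta)-R^*<30N\quad\Longrightarrow\quad\|\theta\|\le\Lambda\ \text{ and }\ \langle\theta_N,u_N\rangle>15N.\tag{6}$$

**Step 5: no learner finds $u_N$.** Draw $\omega$ uniformly. With probability at least $9/10$, independently of $\omega$, all $n$ examples are ordinary. Condition on this event, and let $I$ be the set of bits erased in all of them. Given the data and the learner's randomness, the bits in $I$ are independent and uniform.

The unit vectors $e_1^{\otimes2^{N-1}}$ and $e_{-1}^{\otimes2^{N-1}}$ have inner product $\cos^{2m}(m^{-1/2})\le1/e$. So the average of the two projections onto them has norm at most $(1+1/e)/2\le0.7$. Grouping tensor factors as in Step 1,
$$\big\|\mathbb E[u_Nu_N^\top\mid D]\big\|\le0.7^{|I|}.$$

Each bit belongs to $I$ independently with probability $\varrho^n$, and $m\varrho^n\ge n^{2n}/4\ge n$. Hence $\mathbb E\,0.7^{|I|}=(1-0.3\varrho^n)^m\le e^{-0.3n}$. By Markov's inequality, the output satisfies the right side of (6) with probability at most
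$$\Big(\frac\Lambda{15N}\Big)^2e^{-0.3n}=\frac{1600}{\eta^2}e^{-0.3n}\le\frac1{10}$$
for $n\ge n_0$. So the excess risk is at least $30N$ with probability at least $0.81$, on average over $\omega$. The same then holds for some fixed $\omega$.

**Step 6: rescaling.** Let $W=K/\mu_0\asymp n\log^4n$, and put
$$g=\min\Big\{G,\ H\Big(\frac H{\mu W}\Big)^{\frac\alpha{1-\alpha}}\Big\},\qquad r=\frac g{\mu W}.$$
Replace $\ell(z,\theta)$ by $(gr/K)\,\ell(z,\theta/r)$, and $\mathcal C$ by $r\mathcal C$.

The Lipschitz constant is now at most $g\le G$. The Hölder constant is at most $gr^{-\alpha}=g^{1-\alpha}(\mu W)^\alpha\le H$. The PL constant is $g\mu_0/(Kr)=\mu$. The excess risk $30N$ becomes
$$\frac{30Ngr}K=\frac{\eta^3g^2}{320K^3\mu},$$
which is the claimed bound. ∎

### A.4. Proof of Theorem 2

Assumptions 1 and 3 give $R(0)-R^*\le G^2/(2\mu)$. This settles the case $34(s_1+s_2)>1$, so assume the opposite.

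*Sample size.* Since $g_*\ge G/\sqrt n$, there are at most $L$ stages. For $A\ge1$ we have $b(A)\le33A^2L^2\lambda+8AL\xi$. As $g\ge32G(\sqrt{s_1}+s_2)$, the first batch of a stage has at most $n/(2L)$ examples. Exactly $T2^{-j-1}$ later times have exponent $j$, and $T\le n$. Their batches total at most
$$\sum_{j<\log_2T}T2^{-j-1}\big(33\cdot2^jL^2\lambda+8\cdot2^{j/2}L\xi\big)\le17T(L^3\lambda+L\xi)\le\frac n{2L}.$$
So at most $n$ examples are used.

*Privacy.* The second term of $g_*$ ensures $Hr^\alpha\le g$. On every run $\|\theta_t-\theta_{t-2^j}\|\le2^jr$. So each gradient difference has norm at most $2^{j\alpha}g\le2^{j/2}g$. Lemma 1 therefore applies to every release, and the batches are disjoint.

*Accuracy.* Each batch is independent of the points at which it is evaluated. By Lemma 1 and the choice of $b(\cdot)$, its noisy mean has error at most $g/L$, except with probability $3e^{-\lambda}=\zeta/n$. There are at most $n$ batches, so all are accurate with probability at least $1-\zeta$. Each $v_t$ is a telescoping sum of at most $L$ noisy means. On this event, $\|v_t-\nabla R(\theta_t)\|\le g$ throughout.

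*Descent.* Suppose a stage starts in $\{R\le R(0)\}$ with excess risk at most $50g^2/\mu$, as the first one does. A step is taken only if $\|v_t\|>4g$, and then (1) gives
$$R(\theta_{t+1})-R(\theta_t)\le-r(\|v_t\|-g)+Hr^{1+\alpha}\le-2gr .$$
So the iterates stay in the sublevel set.

If all $T$ steps are taken, the risk falls by at least $2grT=50g^2/\mu$, and no excess risk remains. If the stage ends early, then $\|\nabla R(\theta_t)\|\le5g$, and Assumption 3 bounds the excess risk by $25g^2/(2\mu)=50(g/2)^2/\mu$. In either case the hypothesis holds for the next stage.

The last stage has $g<2g_*$, so the final excess risk is at most $50g_*^2/\mu$. This also holds if no stage is run, since then $G<g_*$. Substituting $1/T<68(s_1+s_2)$ proves the theorem. ∎

### A.5. Proof of Corollary 1

Theorem 2 gives (2) for $\alpha\ge1/3$. Taking $\epsilon$ large enough that $s_2\le s_1$ gives the upper bound on $\mathcal E_n$.

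For $\alpha<1/3$, Theorem 1 gives the lower bound on $\mathcal E_n$. It also refutes (2): on its instance, choose $\epsilon$ so large that $\sigma\sqrt p\le1$.

It remains to recall the classical bound $\mathcal E_n=\Omega(1/n)$. Choose $r_0>0$ with $\mu r_0\le G/2$ and $\mu(2r_0)^{1-\alpha}\le H$. In dimension one, let $\ell(z,\theta)=V_0(\theta)-Gz\theta/2$, where $V_0'(\theta)=\mu\max\{-r_0,\min\{\theta,r_0\}\}$. Let $z\in\{\pm1\}$ have mean $\pm1/(8\sqrt n)$.

For large $n$, the sublevel set lies in $[-r_0,r_0]$, so Assumptions 1–3 hold. By Pinsker's inequality, the two laws of the dataset are within total variation distance $1/4$. So under one of them, the output fails to have the sign of the mean with probability at least $3/8$. This costs at least $G^2/(512\mu n)$. ∎

### A.6. Proof of Theorem 3

*(a)* Let $b=\lfloor n/(2L)\rfloor$ and $\lambda'=p\log(3n)+\lambda$. Suppose we hold $x\in\mathcal C$ with $\|x-\theta^*\|\le r$. By Assumptions 1 and 4, any $x\in\mathcal C$ works initially with $r=2G/\mu$.

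On one fresh batch of size $b$, compute the noisy mean $v$ of $\nabla\ell(z,x)$. Let $\mathcal N$ be an $(r/n)$-net of $\{\theta\in\mathcal C:\|\theta-x\|\le r\}$ of size at most $(3n)^p$. On a second fresh batch, define
$$S(\theta)=\langle v,\theta-x\rangle+\frac1b\sum_{i=1}^b\big[\ell(z_i,\theta)-\ell(z_i,x)-\langle\nabla\ell(z_i,x),\theta-x\rangle\big].$$
By (1), each bracket has absolute value at most $Hr^{1+\alpha}$ on $\mathcal N$.

Select $x'\in\mathcal N$ with probability proportional to $\exp(-\epsilon bS(x')/(4Hr^{1+\alpha}))$. This is the exponential mechanism (McSherry and Talwar 2007). It is $\epsilon$-DP, and with probability at least $1-e^{-\lambda}$ it minimizes $S$ up to $4Hr^{1+\alpha}\lambda'/(\epsilon b)$.

We compare $S(\theta)$ with $R(\theta)-R(x)$ using Lemma 1 and Hoeffding's inequality over $\mathcal N$. The net contains a point of excess risk at most $Gr/n$. So with probability at least $1-6e^{-\lambda}$,
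$$R(x')-R(\theta^*)\le\gamma_1r+\gamma_2r^{1+\alpha},$$
where, for an absolute $K\ge1$,
$$\gamma_1=KG\Big(\sqrt{\frac\lambda b}+\frac\xi b\Big),\qquad\gamma_2=KH\Big(\sqrt{\frac{\lambda'}b}+\frac{\lambda'}{\epsilon b}\Big).$$

Let $r_*=16\gamma_1/\mu+(16\gamma_2/\mu)^{1/(1-\alpha)}$. If $r\ge r_*$, the excess risk of $x'$ is at most $\mu r^2/8$, and Assumption 4 gives $\|x'-\theta^*\|\le r/2$. Repeat with $(x',r/2)$ until the radius falls below $r_*$.

There are at most $L$ rounds, so the total failure probability is at most $6Le^{-\lambda}\le\zeta$. The final excess risk is at most $\mu r_*^2/2$, also when no round is run. This is the claimed bound.

*(b)* Choose $2^p$ points $x_j$ in the unit ball at mutual distance at least $1/2$. Let $B(x)=((1-16\|x\|^2)^+)^2$. The functions $B(\cdot-x_j)$ are positive on disjoint sets, and $1-B(x)\ge\|x\|^2/4$ for $\|x\|\le2$. For $z\in\{\pm1\}^{2^p}$, set
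$$\ell(z,\theta)=-c_0gr\sum_jz_jB(\theta/r-x_j),\qquad\mathcal C=\{\|\theta\|\le r\}.$$
For a small absolute $c_0$, the Lipschitz constant is at most $g$ and the Hölder constant is at most $gr^{-\alpha}$.

Under the $j$-th distribution, the coordinates of $z$ are independent and centered, except that $\mathbb Ez_j=\tau:=\sqrt{p/(4n)}$. Then $R(\theta)=-c_0gr\tau B(\theta/r-x_j)$. Assumptions 1, 2 and 4 hold with
$$r=\frac{c_0g\tau}{2\mu},\qquad g=\min\Big\{G,\ H\Big(\frac{c_0H\tau}{2\mu}\Big)^{\frac\alpha{1-\alpha}}\Big\}.$$

Each law of the dataset has Kullback-Leibler divergence at most $n\tau^2=p/4$ from the uniform law. By Fano's inequality, a uniformly random $j$ is misidentified with probability at least $1-\frac{p/4+\log2}{p\log2}\ge\frac12$.

So for some $j$, the output misses the $j$-th bump with probability at least $1/2$. Its excess risk is then $c_0gr\tau=c_0^2g^2\tau^2/(2\mu)=\Omega((p/n)^{1/(1-\alpha)})$. ∎
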